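# Shrinking Projection Methods for Variational Inequalities with Radially Continuous Borel Operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Two shrinking projection algorithms are given for variational inequalities that have a Minty solution, in reflexive, strictly convex Banach spaces with the K-K property. The operator is Borel and is defined on the whole space or, more generally, on a convex set that contains the feasible set and whose interior meets it. Neither monotonicity nor local boundedness is assumed. Strong convergence to a solution is proved for radially continuous operators when the feasible set is separable, and for hemicontinuous operators without separability. This weakens the continuity, geometric and sign conditions in a theorem of Gao and Zhou. For deterministic methods that use values of the operator, it is shown that the Borel condition, the domain condition and, in the radial case, separability cannot be omitted. In separable spaces, the feasible sets on which such a method exists are characterized.

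**Keywords:** shrinking projection method; variational inequalities; Minty solution; radial continuity; K-K property

**Classification:** AMS(2020) 47J20; 47J25; 65K15

## 1 Introduction and preliminaries

Let $X$ be a real Banach space with dual $X^*$, let $C\subset X$ be nonempty, closed and convex, and let $T$ map $C$ into $X^*$. The variational inequality for $T$ on $C$ asks for a point $x\in C$ with

$$\langle Tx,y-x\rangle\ge 0,\quad \forall\,y\in C. \tag{1}$$

We write $VI(C,T)$ for its set of solutions. The Minty solutions form the closed convex set

$$M(C,T)=\{p\in C:\langle Ty,p-y\rangle\le 0\ \text{ for all } y\in C\}.$$

Let $J$ be the normalized duality mapping and put $V(\phi,x)=\|\phi\|^2-2\langle\phi,x\rangle+\|x\|^2$ for $\phi\in X^*$, $x\in X$. If $X$ is reflexive and strictly convex, then $V(\phi,\cdot)$ has exactly one minimizer on $C$, the generalized projection $\pi_C\phi$. Gao and Zhou [1] replaced the compactness of $J-\beta T$ in a theorem of Fan [2] by continuity, and stated the following result.

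**Theorem 1** ([1]) Let $X$ be uniformly convex and uniformly smooth, and let $VI(C,T)\ne\emptyset$. Suppose that, for some $\beta>0$, the mapping $J-\beta T$ is continuous and

$$\langle Tx,J^{-1}(Jx-\beta Tx)\rangle\ge0,\qquad \langle Tx,y\rangle\le 0,\qquad \forall\,x\in C,\ y\in VI(C,T). \tag{2}$$

Let $x_0\in X$, $C_1=C$, $\alpha_n\in(0,1]$ and $\liminf\alpha_n>0$. Then the sequence given by

$$\begin{cases}x_n=\pi_{C_n}Jx_0,\qquad y_n=(1-\alpha_n)x_n+\alpha_n\pi_C(Jx_n-\beta Tx_n),\\ C_{n+1}=\{z\in C_n:V(Jy_n,z)\le V(Jx_n,z)\}\end{cases} \tag{3}$$

converges strongly to $\pi_{VI(C,T)}Jx_0$.

In [1] the existence of a solution is quoted from [2], but it has to be assumed. Indeed, on the line $C=\{(s,1):s\in\mathbb R\}$ in the Euclidean plane, $T(s,1)=(1,1-s)/(1+(1-s)^2)$ satisfies (2) with $\beta=1$, and (1) has no solution.

Condition (2) implies $VI(C,T)\subset M(C,T)$ (see Corollary 1). Projection methods that need only a Minty solution were given by Ye and He [3] and by Burachik and Díaz Millán [4] in finite dimensions, and in [5–7] for equilibrium problems in Hilbert spaces. All these results assume some form of continuity of the operator or bifunction. The inclusion $M(C,T)\subset VI(C,T)$, on which they rest, needs much less.

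Let $\Omega\subset X$ be convex. An operator $T:\Omega\to X^*$ is *hemicontinuous* if

$$t\mapsto\langle T(x+t(y-x)),z\rangle$$

is continuous on $[0,1]$ for all $x,y\in\Omega$ and $z\in X$. It is *radially continuous* if this is required only for $z=y-x$. We call $T$ *Borel* if $x\mapsto\langle Tx,z\rangle$ is a Borel function on $\Omega$ for each $z\in X$. Every demicontinuous (norm-to-weak continuous) operator is hemicontinuous and Borel. In the plane, $Tx=x+x^\perp/\|x\|^2$ with $T0=0$ is radially continuous and Borel, although it is unbounded near its Minty solution $0$.

**Question** Can continuity in Theorem 1 be weakened to hemicontinuity, or even to radial continuity, with (2) replaced by $M(C,T)\neq\emptyset$?

The answer is negative for scheme (3) (Example 1). With different schemes it is positive for Borel operators that satisfy the domain condition (H) below. Theorem 2 treats radially continuous operators on separable sets, and Theorem 3 treats hemicontinuous operators on arbitrary sets. Theorem 4 shows that these restrictions cannot simply be dropped for any deterministic method.

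The schemes combine the shrinking projection of Takahashi, Takeuchi and Kubota [8] with the half-spaces of [3, 4]. Testing Minty's inequality on finer and finer nets is familiar for Lipschitz operators (see [9]). The point here is that countably many tests still suffice under radial continuity. The schemes search exhaustively, and we claim no rate of convergence.

From now on, **$X$ is reflexive, strictly convex and has the K-K property**, that is, $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$. Smoothness is not assumed. Every reflexive space has an equivalent norm of this kind [10], and (1) does not depend on the norm. We fix $\phi_0\in X^*$. The domain condition is the following.

**(H)** $T$ is defined on a convex set $\Omega\supset C$. There are a point $c\in C$ and a Banach space $E$, continuously embedded in $X$, such that $\Omega-c$ is contained in $E$ and is a neighbourhood of $0$ in $E$.

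If $T$ is defined on $X$, then (H) holds for every $C$, with $\Omega=E=X$. If $C$ has an interior point relative to its closed affine hull, then (H) holds with $\Omega=C$. The algorithms evaluate $T$ only on $C$.

The first two lemmas are known; see [11] and [12], respectively.

**Lemma 1** (a) The mapping $\pi_C:X^*\to C$ is continuous.

(b) Let $C_1\supset C_2\supset\cdots$ be nonempty closed convex sets with intersection $C_\infty$, and let $x_n=\pi_{C_n}\phi_0$. If $C_\infty\neq\emptyset$, then $x_n\to\pi_{C_\infty}\phi_0$. Otherwise $\|x_n\|\to\infty$.

**Proof** Note that $V(\phi,x)\ge(\|x\|-\|\phi\|)^2$. In (b), every weak cluster point of $\{x_n\}$ lies in $C_\infty$, which proves the last assertion. If $C_\infty\ne\emptyset$ and $p=\pi_{C_\infty}\phi_0$, then $V(\phi_0,x_n)\le V(\phi_0,p)$. Thus $\{x_n\}$ is bounded, and by weak lower semicontinuity its only weak cluster point is $p$. The same inequality now gives $\limsup\|x_n\|\le\|p\|$, so $x_n\to p$. For (a), let $\phi_n\to\phi$ and argue in the same way from $V(\phi_n,\pi_C\phi_n)\le V(\phi_n,\pi_C\phi)$. ∎

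**Lemma 2** Let $T$ be radially continuous. If $\langle Ty,p-y\rangle\le0$ on the segment $[p,k]$, then $\langle Tp,k-p\rangle\ge0$. In particular, $M(C,T)\subset VI(C,T)$.

**Proof** Put $y=p+t(k-p)$, divide by $t$ and let $t\downarrow0$. ∎

The next lemma is the main tool. Its plan, to prove an inequality on a comeagre set and then everywhere, follows the study of functions continuous on all lines by Banakh and Maslyuchenko [13, Lemmas 3.4 and 3.5]. Their results do not apply to our function $f$, which is known to be continuous only on lines through the origin. We overcome this by reaching each point along two different lines.

**Lemma 3** Let $L$ be a separable Banach space and let $\Omega\subset L$ be convex with $0\in\Omega$. Let $S:\Omega\to L^*$ be radially continuous and Borel, and put $f(y)=\langle Sy,y\rangle$. Let $e\in\Omega$, $\gamma<f(e)$, $\eta\in(0,1)$, and let $U\subset\Omega$ be nonempty and open in $L$. Then there are $s\in(1-\eta,1)$, $\delta\in(0,\eta)$ and a nonempty open set $W\subset U$ such that, for every rational $t\in(0,\delta)$,

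$$se+tW\subset\Omega\quad\text{and}\quad f\ge\gamma\ \text{ on } se+tW.$$

**Proof** 1) We first prove the statement with "$f>\gamma$ on a comeagre subset of $se+tW$" as its last assertion.

The function $s\mapsto f(se)$ is continuous on $[0,1]$. Choose an open interval $I$ and $\tau\in(0,\eta)$ such that $I+[-2\tau,2\tau]\subset(1-\eta,1)$ and $f(se)>\gamma$ for $s\in I$. For $s\in I$, $w\in U$ and $t\in[0,\tau]$, the points $se+tw$ and $(s\pm t)e+tw$ lie in $\operatorname{conv}\{0,e,w\}\subset\Omega$. Put

$$P_\pm(s,w,t)=\big\langle S\big(se+t(w\pm e)\big),\,e\pm w\big\rangle .$$

These functions are continuous in $t$, by radial continuity. They are Borel in $(s,w)$, because $\langle Sy,v\rangle$ is Borel in $y$ and continuous in $v$, and $L$ is separable. Moreover,

$$s\big(P_+(s,w,0)+P_-(s,w,0)\big)=2f(se)>2\gamma .$$

Hence $I\times U$ is covered by the countably many sets

$$A=\{(s,w):\ s(a+b)>2\gamma,\ \ P_+(s,w,t)\ge a,\ \ P_-(s,w,t)\ge b\ \text{ for all } t\in[0,\tau/m]\},$$

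where $a,b\in\mathbb Q$ and $m\in\mathbb N$. They are Borel, since it suffices to test rational $t$. By Baire's theorem and the Baire property of Borel sets, one such $A$ is comeagre in a nonempty open box $I'\times W\subset I\times U$. Shrinking the interval $I'$, we may assume that $s(a+b)>2\gamma$ on $I'$.

Write $A_s=\{w\in W:(s,w)\in A\}$. By the Kuratowski–Ulam theorem [14, Theorem 8.41], $A_s$ is comeagre in $W$ for all $s\in I'$ outside a meagre set $N$. Fix $s\in I'\setminus(N+\mathbb Q)$, and choose $\delta\in(0,\tau/m)$ with

$$[s-\delta,s+\delta]\subset I',\qquad s(a+b)-\delta|a-b|>2\gamma.$$

Let $t\in(0,\delta)$ be rational. Then $A_{s-t}\cap A_{s+t}$ is comeagre in $W$. For $w$ in this set and $y=se+tw$, we have

$$\langle Sy,e+w\rangle=P_+(s-t,w,t)\ge a,\qquad \langle Sy,e-w\rangle=P_-(s+t,w,t)\ge b.$$

Since $2y=(s+t)(e+w)+(s-t)(e-w)$ and both coefficients are positive,

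$$2f(y)\ge(s+t)a+(s-t)b>2\gamma .$$

2) We remove the exceptional set.

Suppose that $f(y_0)<\gamma$ at a point $y_0$ of the open set $G=se+tW$. Apply 1) to $-S$, $y_0$ and $-\gamma$, taking for $U$ a ball about $y_0$ contained in $G$. If the new $\eta$ is small enough, we obtain a nonempty open set $G'\subset G$ such that $f<\gamma$ on a comeagre subset of $G'$. But $f>\gamma$ on another comeagre subset of $G'$, which is impossible. ∎

**Lemma 4** Assume (H), and let $T$ be radially continuous and Borel on $\Omega$. Give $c+E$ the topology of $E$. Let $K\subset\Omega$ be a closed, separable, convex set that meets the interior of $\Omega$, and let $p\in K$. Let $D\subset\Omega$ lie in the closed affine hull of $K$ and satisfy $K\subset\overline D$. If $\langle Ty,p-y\rangle\le0$ for all $y\in D$, then the same holds for all $y\in K$.

**Proof** After a translation, $p=0$. Let $L$ be the closed linear span of $K$ in $E$. Replace $\Omega$ by $\Omega\cap L$ and put $Sy=-Ty|_L$. Then $S$ is radially continuous and Borel on $\Omega\subset L$, and $f(y)=\langle Sy,y\rangle\le0$ on $D$. Suppose that $f(e)>\gamma>0$ for some $e\in K$.

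1) Call $d\in K$ *regular* if $d\in\operatorname{int}\Omega$ and the cone generated by $K-d$ is dense in $L$. If $d$ is regular, $k\in K$ and $\theta\in(0,1]$, then $d'=\theta d+(1-\theta)k$ is regular, because $d'\in\operatorname{int}\Omega$ and $K-d'\supset\theta(K-d)$.

A regular point is obtained by the usual construction of quasi-interior points [15]. Take $\{k_n\}$ dense in $K$ with $k_1\in\operatorname{int}\Omega$, and take $\lambda_n>0$ with $\sum\lambda_n=1$ and $\sum\lambda_n\|k_n\|_E<\infty$. Then $d=\sum\lambda_nk_n\in K\cap\operatorname{int}\Omega$. If $\psi\in L^*$ is nonnegative on $K-d$, then $\sum\lambda_n\langle\psi,k_n-d\rangle=0$ forces $\psi$ to be constant on $K$. As $0\in K$, this means $\psi=0$. So $d$ is regular, by the Hahn–Banach theorem.

2) Let $\Delta=\operatorname{conv}\{0,e,d\}\subset K$. Apply Lemma 3 in the space $\operatorname{span}\{e,d\}$ to the restriction of $S$ to $\Delta$, with $U$ the interior of $\Delta$ in this space. We obtain an interior point $e_1$ of $\Delta$ with $f(e_1)\ge\gamma$. It can be written as $\theta d+(1-\theta)k$ with $\theta\in(0,1]$ and $k\in\Delta$, so it is regular.

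3) Apply Lemma 3 in $L$ to $e_1$, $\gamma/2$ and $U=\operatorname{int}\Omega$, obtaining $s$, $\delta$ and $W$. The point $se_1$ is regular, so some $w\in W$ belongs to the cone generated by $K-se_1$. Then $se_1+tw\in K$ for all small $t>0$. For a small rational $t>0$, the open set $se_1+tW$ therefore meets $K$, and hence meets $D$. On this set $f\ge\gamma/2>0$, a contradiction. ∎

The next lemma will replace separability.

**Lemma 5** Let $\{\xi_i\}\subset X^*$, and let $K\subset C$ be closed and convex. Suppose that $\pi_C(\phi_0-\xi)\in K$ for every finite combination $\xi$ of the $\xi_i$ with nonnegative rational coefficients. Then for each $z\in C$ there is $z'\in K$ with

$$V(\phi_0,z')\le V(\phi_0,z),\qquad\langle\xi_i,z'-z\rangle\le0,\quad\forall\,i\in\mathbb N. \tag{4}$$

**Proof** By Lemma 1(a), the hypothesis extends to nonnegative real coefficients. Put $h=V(\phi_0,\cdot)\ge0$, and let $k_m$ minimize the continuous coercive convex function

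$$F_m(k)=h(k)+m\sum_{i\le m}\big(\langle\xi_i,k-z\rangle^+\big)^2$$

over $C$. The second term is differentiable, with derivative $2\xi$ at $k_m$, where $\xi=m\sum_{i\le m}\langle\xi_i,k_m-z\rangle^+\xi_i$. Hence $k_m$ minimizes $h+2\langle\xi,\cdot\rangle$ over $C$, that is, $k_m=\pi_C(\phi_0-\xi)\in K$.

From $F_m(k_m)\le F_m(z)=h(z)$ we get $h(k_m)\le h(z)$ and $\langle\xi_i,k_m-z\rangle\le\sqrt{h(z)/m}$ for $i\le m$. Thus $\{k_m\}$ is bounded, and any weak cluster point $z'$ lies in $K$ and satisfies (4). ∎

The last lemma is used only for the negative results.

**Lemma 6** Let $X\neq\{0\}$ be separable. With every nonempty compact convex set $K\subset X$ one can associate a continuous operator $T_K:X\to X^*$ so that

(i) $T_K=0$ on $K$, and $\langle T_Kx,x-k\rangle>0$ for $x\notin K$, $k\in K$;

(ii) for each fixed $x$, the values $T_Kx$, as $K$ varies, form a countable set.

**Proof** Fix a countable base of open balls in $X$ and a countable dense subset of the unit ball of $X^*$. Enumerate all pairs $(B_j,\psi_j)$ consisting of one member of each. Call $j$ admissible for $K$ if $\langle\psi_j,x-k\rangle>0$ for all $x\in B_j$ and $k\in K$. By the separation theorem, the union of the admissible balls is $X\setminus K$. Put $\chi_j=\min\{1,\operatorname{dist}(\cdot,X\setminus B_j)\}$ for admissible $j$, and $\chi_j=0$ otherwise. Define

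$$w_j=\Big(\chi_j-j\sum_{i<j}\chi_i\Big)^+,\qquad T_Kx=\sum_j2^{-j}w_j(x)\psi_j .$$

The series converges uniformly, and it vanishes on $K$. Let $x\notin K$, and let $i$ be the first index with $\chi_i(x)>0$. Then $w_i(x)>0$, which gives (i). Also $w_j(x)=0$ for all $j$ larger than some integer $N$. So $T_Kx$ is determined by $x$, $N$ and the set of admissible indices not exceeding $N$. This gives (ii). ∎

## 2 Main results

**Theorem 2** Let $X$ be reflexive and strictly convex with the K-K property. Assume (H), let $C$ be separable for the norm of $E$, and let $T$ be radially continuous and Borel on $\Omega$. Let $\{y_n\}\subset C$ be dense in $C$ for the norm of $E$, and define

$$\begin{cases}C_1=C,\qquad x_n=\pi_{C_n}\phi_0,\\ C_{n+1}=\{z\in C_n:\langle Ty_n,z-y_n\rangle\le0\}.\end{cases} \tag{5}$$

If $M(C,T)\ne\emptyset$, then $\{x_n\}$ converges strongly to $\pi_{M(C,T)}\phi_0$, and this point solves (1). If $M(C,T)=\emptyset$, then either some $C_n$ is empty or $\|x_n\|\to\infty$.

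**Proof** 1) We show that $\bigcap_nC_n=M(C,T)$.

Every Minty solution satisfies all the inequalities in (5). Conversely, let $p\in\bigcap_nC_n$. The set $C$ is closed in $c+E$ and contains the interior point $c$ of $\Omega$. Lemma 4, with $K=C$ and $D=\{y_n\}$, gives $p\in M(C,T)$.

2) The sets $C_n$ are closed, convex and decreasing, so the assertions follow from Lemma 1(b) and Lemma 2. ∎

**Remark 1** The point $y_n$ may depend on the earlier steps. One may use any line search rule that selects points of $C$, provided that the terms of a fixed dense sequence are inserted at infinitely many indices, however sparse.

Without separability, the algorithm has to generate its own test points. Fix probability vectors $a_n=(a_{n1},\dots,a_{nn})$ and nonnegative vectors $b_n=(b_{n1},\dots,b_{nn})$, regarded as sequences by appending zeros. We require that:

- every finitely supported rational probability vector equals $a_n$ for infinitely many $n$;
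- every finitely supported nonnegative rational vector equals $b_n$ for some $n$.

Both families are countable, so such a choice exists. It does not depend on $X$, $C$ or $T$.

**Theorem 3** Let $X$ be reflexive and strictly convex with the K-K property. Assume (H) with $E$ a closed subspace of $X$. Let $T$ be hemicontinuous and Borel on $\Omega$, and let $M(C,T)\neq\emptyset$. Let $\alpha_n\in(0,1]$ and $\alpha_n\to\alpha>0$. Define

$$\begin{cases}C_1=C,\quad u_1=c,\qquad x_n=\pi_{C_n}\phi_0,\\ y_n=(1-\alpha_n)x_n+\alpha_n\sum_{i\le n}a_{ni}u_i,\\ C_{n+1}=\{z\in C_n:\langle Ty_n,z-y_n\rangle\le0\},\\ u_{n+1}=\pi_C\big(\phi_0-\sum_{i\le n}b_{ni}Ty_i\big).\end{cases} \tag{6}$$

Then $\{x_n\}$ converges strongly to a point $p\in VI(C,T)$. If, in addition, $VI(C,T)\subset M(C,T)$, then $p=\pi_{VI(C,T)}\phi_0$.

**Proof** 1) We show that $\{x_n\}$ is well defined and converges.

By induction, $y_n\in C$, and $C_n$ is a closed convex set containing $M(C,T)$. By Lemma 1(b), $x_n\to p=\pi_{C_\infty}\phi_0$, where $C_\infty=\bigcap_nC_n$. In particular,

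$$\langle Ty_n,p-y_n\rangle\le0,\quad\forall\,n\in\mathbb N. \tag{7}$$

2) We show that $K=\overline{\operatorname{conv}}\{u_i:i\in\mathbb N\}$ contains $p$ and all $y_n$.

By the choice of $\{b_n\}$, Lemma 5 applies to $K$ and $\xi_i=Ty_i$. Take $z=x_n$ there. The resulting point $z'\in K$ satisfies

$$\langle Ty_i,z'-y_i\rangle\le\langle Ty_i,x_n-y_i\rangle\le0,\quad i<n,$$

so $z'\in C_n$. Since $V(\phi_0,z')\le V(\phi_0,x_n)$, we have $z'=x_n$. Thus $x_n\in K$, and consequently $y_n\in K$ and $p\in K$.

3) We show that $\langle Tp,k-p\rangle\ge0$ for all $k\in K$.

Put $K'=(1-\alpha)p+\alpha K$ and $D=\{y_n\}$. The set $K'$ is closed, convex and separable. It contains $p$ and the interior point $(1-\alpha)p+\alpha c$ of $\Omega$. Its closed affine hull is that of $K$, and so contains $D$.

If $u$ is a rational convex combination of the $u_i$, then by the choice of $\{a_n\}$ a subsequence of $\{y_n\}$ tends to $(1-\alpha)p+\alpha u$. Hence $K'\subset\overline D$. By (7) and Lemma 4, $\langle Ty,p-y\rangle\le0$ on $K'$. Now apply Lemma 2 to the segment from $p$ to $(1-\alpha)p+\alpha k$.

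4) We show that $p\in VI(C,T)$.

Fix $z\in C$ and take $z'\in K$ as in Lemma 5. The function $g(y)=\langle Ty,z'-z\rangle$ is Borel and continuous on segments of $\Omega$, and $g\le0$ on $D$. We claim that $g(p)\le0$.

If $K'=\{p\}$, then $y_1=p$ and the claim holds. Otherwise, for $\psi\in X^*$ consider the hemicontinuous Borel operator $\widetilde Ty=-g(y)\langle\psi,y-p\rangle\psi$. It satisfies

$$\langle\widetilde Ty,p-y\rangle=g(y)\langle\psi,y-p\rangle^2\le0,\quad\forall\,y\in D.$$

By Lemma 4 this inequality holds on $K'$. Since $\psi$ is arbitrary, $g\le0$ on $K'\setminus\{p\}$. Continuity along a segment gives $g(p)\le0$.

Together with 3), the claim yields

$$\langle Tp,z-p\rangle=\langle Tp,z'-p\rangle-g(p)\ge0.$$

5) If $VI(C,T)\subset M(C,T)$, the two sets coincide by Lemma 2. The point $p$ belongs to this set and minimizes $V(\phi_0,\cdot)$ over the larger set $C_\infty$. Hence $p=\pi_{VI(C,T)}\phi_0$. ∎

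**Corollary 1** Let $X$ be uniformly convex and uniformly smooth. Let $T:C\to X^*$ satisfy (2) for some $\beta>0$, and let $VI(C,T)\ne\emptyset$. Suppose that $T$ has a hemicontinuous Borel extension to $X$; this is so whenever $J-\beta T$ is continuous or demicontinuous on $C$. Then (6), with $\phi_0=Jx_0$ and any $c\in C$, converges strongly to $\pi_{VI(C,T)}Jx_0$.

**Proof** Let $x\in C$, $y\in VI(C,T)$ and $w=J^{-1}(Jx-\beta Tx)$. Then $\beta\langle Tx,x-w\rangle=\langle Jx-Jw,x-w\rangle\ge0$. By (2),

$$\langle Tx,x\rangle\ge\langle Tx,w\rangle\ge0\ge\langle Tx,y\rangle.$$

Thus $VI(C,T)\subset M(C,T)$, and Theorem 3 applies with $\Omega=E=X$. If $J-\beta T$ is demicontinuous, then so is $T$, because $J$ is continuous. In that case $T\circ\pi_C\circ J$ is a demicontinuous extension of $T$ to $X$. ∎

The following operator is covered by Corollary 1, but scheme (3) fails for it.

**Example 1** Let $C=X=\ell^2$, with unit vectors $e_n$. Put

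$$p=\tfrac12\sum_{i\ge1}2^{-i}e_i,\qquad v_n=\tfrac12\sum_{i\ge n}2^{-i}e_i,\qquad z_n=p+v_n.$$

Let $B_n$ be the closed ball with centre $z_n$ and radius $\|v_n\|/4$. The angles between distinct $v_n$ lie in $[\pi/3,\pi/2)$. So the balls are disjoint, they accumulate only at $p$, and each line through $p$ meets at most one of them. Take continuous functions $\rho_n:X\to[0,1]$ that vanish outside $B_n$ and satisfy $\rho_n(z_n)=1$. Define

$$Tx=x-\sum_n\rho_n(x)\big(x-\langle x,e_n\rangle e_n\big).$$

Then $T$ is continuous off $p$ and on every line through $p$, so it is hemicontinuous and Borel. Also $\langle Tx,x-Tx\rangle\ge0$. Since $\langle x,e_n\rangle>0$ on $B_n$, the only zero of $T$ is $0$. Thus $VI(C,T)=\{0\}$, and (2) holds with $\beta=1$.

Run (3) with $\alpha_n=1$ and $x_0=z_1$. Since $Tz_n=2^{-n}e_n$, induction gives

$$x_n=z_n,\qquad C_{n+1}=\{z:\langle z,e_i\rangle\le2^{-i-1},\ i\le n\}.$$

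Hence $x_n\to p\notin VI(C,T)$.

This operator is not demicontinuous, as $Tz_n\to0\ne Tp$. It is not quasimonotone either: for large $n$ and $y=p/2+2^{1-n}e_n$, we have $\langle Tz_n,y-z_n\rangle>0>\langle Ty,y-z_n\rangle$.

We now examine the hypotheses of Theorems 2 and 3. A *deterministic method* on $C$ selects points $y_1,y_2,\ldots\in C$, each $y_n$ being a function of $Ty_1,\dots,Ty_{n-1}$. It then returns a point of $X$ that is a function of the whole sequence $\{Ty_n\}$. These functions are arbitrary and may depend on $C$. The method *solves* a class of operators if it returns a point of $VI(C,T)$ for every $T$ in the class with $M(C,T)\ne\emptyset$. Schemes (5) and (6), with their limits as output, are such methods.

For $c\in C$, put $B_c=\{v\in X:\|v\|\le1,\ c\pm v\in C\}$. This set is closed, bounded, convex and symmetric. So its linear span $E_c$, normed by the Minkowski functional of $B_c$, is a Banach space continuously embedded in $X$.

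**Theorem 4** In (a) and (b), let $X$ be separable, reflexive and strictly convex with the K-K property.

(a) Some deterministic method solves the class of hemicontinuous operators $C\to X^*$ if and only if $C$ is finite-dimensional.

(b) Some deterministic method solves the class of hemicontinuous Borel operators $C\to X^*$ if and only if, for some $c\in C$, the space $E_c$ is separable and contains $C-c$. The same holds for the class of radially continuous Borel operators.

(c) If $C=X$ is a nonseparable Hilbert space, no deterministic method solves the class of radially continuous Borel operators.

**Proof** 1) We prove sufficiency in (a) and (b).

In (b), condition (H) holds with $\Omega=C$ and $E=E_c$, so Theorem 2 applies. In (a), take $c$ in the relative interior of $C$. Each function $\langle T\,\cdot,z\rangle$ is separately continuous on the relative interior, and so is Borel there by Lebesgue's theorem (see [13]). Its value at any $y\in C$ is the limit of its values at $(1-1/n)y+c/n$. So $T$ is Borel on $C$, and Theorem 2 applies with $\Omega=C$ and $E=\operatorname{span}(C-c)$.

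2) We give an adversary construction that serves for necessity in both (a) and (b).

Fix a method. Let $Q\subset C$ be the set of all points that it selects when run on the operators $T_K$ of Lemma 6, with $K\subset C$. By Lemma 6(ii) and induction on $n$, only countably many records $(T_Ky_1,\dots,T_Ky_n)$ occur. So $Q$ is countable.

Suppose that there is an affine subspace $H\supset Q$ with $C\not\subset H$ and the following property.

$(*)$ For each $p\in C\setminus H$ there is $g:C\to[0,\infty)$, continuous on segments, with $g=0$ on $Q$ and $g(p)>0$.

Take $k\in C\setminus H$. The segment $K=[k,(k+y_1)/2]$ is nondegenerate and misses $H$. By Lemma 6(i), $VI(C,T_K)=M(C,T_K)=K$. Let $p$ be the point returned for $T_K$. If $p\notin K$, the method fails on the continuous operator $T_K$.

If $p\in K$, take $g$ from $(*)$, a point $q\in K\setminus\{p\}$, and $\psi\in X^*$ with $\langle\psi,p-q\rangle\ne0$. Put

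$$Tx=T_Kx+g(x)\langle\psi,x-q\rangle\psi .$$

This operator is hemicontinuous, and it is Borel if $g$ is. We have $\langle Tx,x-q\rangle\ge0$ on $C$, so $q\in M(C,T)$. Since $T=T_K$ on $Q$, the method returns $p$ again. But

$$\langle Tp,q-p\rangle=-g(p)\langle\psi,p-q\rangle^2<0,$$

so the method fails on $T$. It remains to find $H$ and $g$.

3) We prove necessity in (a).

Let $C$ be infinite-dimensional, and let $H$ be the affine hull of $Q$. It is a countable union of finite-dimensional affine subspaces. If it contained $C$, then by Baire's theorem one of them would contain a nonempty relatively open part of $C$, and hence all of $C$. So $C\not\subset H$. For $p\notin H$, take a possibly discontinuous affine function $\ell$ on $X$ with $\ell=0$ on $H$ and $\ell(p)=1$. Then $g=\ell^2$ satisfies $(*)$.

4) We prove necessity in (b).

Suppose that no point of $C$ has the stated property. List $Q$ as an infinite sequence $\{q_n\}$, with repetitions if needed. Put $c=\sum\lambda_nq_n\in C$, where $\lambda_n>0$, $\sum\lambda_n=1$ and $\sum\lambda_n\|q_n\|<\infty$. Observe that

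$$c=\theta x+(1-\theta)z,\quad x,z\in C,\quad\theta\in(0,1)\quad\Longrightarrow\quad x\in c+E_c, \tag{8}$$

since then $c\pm\varepsilon(x-c)\in C$ for small $\varepsilon>0$. In particular, $Q\subset c+E_c$. There are two cases.

*Case 1: $C-c\not\subset E_c$.* Put $H=c+E_c$. For $p\in C\setminus H$, let $\mu$ be the Minkowski functional of $C-p$, and put $g(x)=1-\mu(x-p)$. On $C$ this function is concave and upper semicontinuous, with values in $[0,1]$. Hence it is Borel and continuous on segments, and $g(p)=1$.

If $g(q_n)>0$, then $q_n=(1-r)p+rz$ for some $r\in(0,1)$ and $z\in C$. Substituting this into the series for $c$ and using (8) gives $p\in H$, which is false. So $g=0$ on $Q$.

*Case 2: $C-c\subset E_c$.* Then $E_c$ is not separable. Let $E_0$ be the closed span of $Q-c$ in $E_c$, and put $H=c+E_0$. Since $E_0$ is separable and $C-c\supset B_c$, we have $C\not\subset H$. The function $g(x)=\operatorname{dist}_{E_c}(x-c,E_0)$ satisfies $(*)$. It is Borel, being the infimum of countably many functions $\|x-c-v\|_{E_c}$, each of which is lower semicontinuous for the norm of $X$.

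In both cases the method fails on a hemicontinuous Borel operator, which is also radially continuous.

5) We prove (c).

Identify $X^*$ with $X$, and let $P$ be the orthogonal projection onto a line $X_0$ through $0$. Apply Lemma 6 in $X_0$, and put $R_kx=T_{\{k\}}(Px)$ for $k\in X_0$. Then $VI(X,R_k)=M(X,R_k)=P^{-1}(k)$. As in 2), the set $Q$ of points that a given method selects on all the $R_k$ is countable. Choose $k\in X_0\setminus P(Q)$, and let $p$ be the output for $R_k$. We may assume that $Pp=k$, as otherwise the method already fails. Then $p\notin Q$.

Choose a unit vector $e$ orthogonal to $X_0$, $Q$ and $p$. For $x=x'+te$ with $x'\perp e$, put

$$g(x)=(1-|t|)^+\big(1-\|x'-p\|^2/|t|\big)^+\quad\text{if }t\neq0.$$

Put $g(p)=1$, and $g=0$ at the other points with $t=0$. The function $g$ is Borel. It is continuous on every line whose direction is not orthogonal to $e$; note that $\|x'-p\|^2=O(t^2)$ on such a line through $p$. On the remaining lines, $g(x)e$ is orthogonal to the direction. So $Tx=R_kx+g(x)e$ is radially continuous and Borel.

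The point $p-e$ is a Minty solution for $T$, because

$$\langle Tx,x-p+e\rangle=\langle T_{\{k\}}(Px),Px-k\rangle+g(x)(t+1)\ge0.$$

Since $T=R_k$ on $Q$, the method returns $p$. But $Tp=e\ne0$, so $p\notin VI(X,T)$. ∎

**Remark 2** Theorem 4(a), with $C=X=\ell^2$, shows that the Borel condition cannot be omitted from Theorems 2 and 3.

Theorem 4(b) shows the same for (H). For example, let $C$ be the positive cone of $\ell^2$. The inclusion $C-c\subset E_c$ would mean that every point of $C$ is dominated by a multiple of $c$, and this holds for no $c\in C$. So no deterministic method solves the hemicontinuous Borel operators defined on this cone alone. By Theorem 2, one method solves all those that are restrictions of radially continuous Borel operators on $\ell^2$.

Theorem 4(c) shows that separability cannot be omitted from Theorem 2, and that hemicontinuity cannot be weakened to radial continuity in Theorem 3.

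## References

[1] Gao X H, Zhou H Y. Shrinking projection methods for variational inequalities in Banach spaces[J]. Chinese Journal of Engineering Mathematics, 2011, 28(3): 406-410

[2] Fan J H. A Mann type iterative scheme for variational inequalities in noncompact subsets of Banach spaces[J]. Journal of Mathematical Analysis and Applications, 2008, 337: 1041-1047

[3] Ye M L, He Y R. A double projection method for solving variational inequalities without monotonicity[J]. Computational Optimization and Applications, 2015, 60: 141-150

[4] Burachik R S, Díaz Millán R. A projection algorithm for non-monotone variational inequalities[J]. Set-Valued and Variational Analysis, 2020, 28: 149-166

[5] Strodiot J J, Vuong P T, Nguyen T T V. A class of shrinking projection extragradient methods for solving non-monotone equilibrium problems in Hilbert spaces[J]. Journal of Global Optimization, 2016, 64: 159-178

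[6] Dinh B V, Kim D S. Projection algorithms for solving nonmonotone equilibrium problems in Hilbert space[J]. Journal of Computational and Applied Mathematics, 2016, 302: 106-117

[7] Deng L M, Hu R, Fang Y P. A linesearch projection algorithm for solving equilibrium problems without monotonicity in Hilbert spaces. arXiv:2006.04022, 2020

[8] Takahashi W, Takeuchi Y, Kubota R. Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces[J]. Journal of Mathematical Analysis and Applications, 2008, 341: 276-286

[9] Díaz Millán R. A projection-free algorithm for variational inequalities in Hilbert spaces with strong convergence. arXiv:2606.17640, 2026

[10] Troyanski S L. On locally uniformly convex and differentiable norms in certain non-separable Banach spaces[J]. Studia Mathematica, 1971, 37: 173-180

[11] Ibaraki T, Kimura Y, Takahashi W. Convergence theorems for generalized projections and maximal monotone operators in Banach spaces[J]. Abstract and Applied Analysis, 2003, 2003(10): 621-629

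[12] Minty G J. Monotone (nonlinear) operators in Hilbert space[J]. Duke Mathematical Journal, 1962, 29: 341-346

[13] Banakh T, Maslyuchenko O. Linearly continuous functions and $F_\sigma$-measurability. arXiv:1905.04575, 2019

[14] Kechris A S. Classical Descriptive Set Theory[M]. New York: Springer, 1995

[15] Borwein J M, Lewis A S. Partially finite convex programming, Part I: quasi relative interiors and duality theory[J]. Mathematical Programming, 1992, 57: 15-48
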